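# Explanation and Evaluation: A Square-Root Law for Interpretable AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes how a career-concerned decision-maker can be induced to use an AI when her organization can commit to any protocol but cannot hide her decision. The environment is finite, she knows whether her skill is high or low, no evidence reveals that skill conclusively, and her payoff is linear in reputation. The main result is a square-root law: an explicit inequality that every equilibrium decision rule satisfies when she cares only about reputation. The inequality is also sufficient, provided that the high type would not gain by imitating the low type under minimal disclosure. The implementing protocol takes a confidential self-assessment, shows her the full explanation, and gives the evaluator a grade. In the attention–comprehension model of Li et al. (2024), it sustains first-best accuracy at every intensity of career concerns if the AI's comprehension is high enough and its output can be withheld from the evaluator. A second-order cone program extends the characterization to any finite number of types, without the proviso.

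## 1. Introduction

> *Sunlight is said to be the best of disinfectants; electric light the most efficient policeman.*
> – Louis Brandeis, 1914

> *Worldly wisdom teaches that it is better for reputation to fail conventionally than to succeed unconventionally.*
> – John Maynard Keynes, 1936

An AI's explanation has two audiences. It tells a radiologist why the machine disputes her reading, and it tells her employer what a change of mind would say about her ability. The second use can spoil the first. Li, Li, Luo, and Zhang (2024) show that a black box can produce more accurate decisions than an interpretable AI, because a low-skilled decision-maker (DM) refuses to be seen deferring to the machine's judgment.

Their comparison raises a broader question. An organization can choose what the AI explains, to whom, and when. It can also question the DM and decide what goes on her record. What is the most that all these instruments can achieve? In particular, must the organization give up interpretability to obtain accuracy?

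This paper answers these questions for finite information structures in which the DM knows her skill and no evidence reveals it conclusively. Reputation enters her payoff linearly. The organization can commit to any protocol, but the final decision is public, along with whatever else must be disclosed. Except in the last extension, skill is high or low.

The first finding locates the problem. Suppose the DM cares only about reputation and the evaluator observes everything she sees and says. Then both types decide identically in every equilibrium, however the explanations are selected or sequenced (Proposition 1). No public design can use her knowledge of when she should defer.

The main result describes what confidentiality adds (Theorem 1). Because the AI's reasoning is a check on the DM's reasoning, it can discipline a private report of her skill. That discipline is limited, since her decisions leak her report and the only available reward is a Bayesian reputation. The limit is a *square-root law*. It implies that, under pure reputation concerns,

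$$
\text{leakage through decisions}\;\le\;\frac{\operatorname{Var}\sqrt{\rho}}{(\mathbb E\sqrt{\rho})^2},
$$

where $\rho$ is the probability of high skill given the evidence and leakage is a chi-square divergence. The law binds every protocol. It is also sufficient for *regular* decision rules, those under which the high type would not gain by imitating the low type if disclosure were minimal.

The protocol that reaches this limit is fully interpretable. The DM files a confidential self-assessment, sees the whole explanation, and decides. The evaluator then receives a grade. More generally, if the organization can select the equilibrium, continued opacity toward the DM has no value under pure reputation concerns and little value under strong ones (Proposition 2).

These results resolve the paradox in its original setting (Theorem 2). Under the assumptions of Li et al. (2024), boundary cases aside, some fully interpretable protocol strictly outperforms every public protocol, including their black box. If the AI's comprehension is high enough and its output can be kept from the evaluator, one such protocol sustains the first best however strong career concerns are.

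**Related literature.** The analysis draws on four lines of work. First, Li et al. (2024) compare interpretable, uninterpretable, and privately used AI. Weitzner (2024) shows that reputation concerns rule out efficient use of a publicly observed algorithm. Both study specified disclosure regimes. Here the regime is unrestricted.

Second, the literature on career concerns following Holmström (1999) shows how experts distort their choices (Levy 2004, Ottaviani and Sørensen 2006) and how observing those choices can backfire (Prat 2005). Hörner and Onuchic (2026) find the best mechanism for a judge who wants to tell an expert from a quack. The objective here is the accuracy of the decision, and assessment is a constraint.

Third, the grading problem belongs to the class studied by Rayo and Segal (2010). Pooling cases in pairs is their idea; see also Kolotilin et al. (2025). Saeedi and Shourideh (2020) and Doval and Smolin (2024) study which expected reputations a rating can deliver, and the latter connect this question to Rayo and Segal. This paper combines these tools with a self-report and a decision that cannot be concealed, and solves for the resulting constraint on decisions.

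Finally, the reduction to self-reports follows Myerson (1982), and checking a report against correlated evidence follows Crémer and McLean (1988), who have transfers available. Corrao and Dai (2026) show that an *uninformed* mediator must leave beliefs uncorrelated with the payoff of a sender whose preferences are state-independent. With linear reputation, this means that nothing about skill can be revealed. The square-root law measures how far an informed mediator can go beyond that benchmark.

## 2. Model

### 2.1. Skill, Evidence, and Disclosure

All random variables take finitely many values. The DM privately knows her skill $\theta\in\{H,L\}$, with $\Pr(H)=\tau\in(0,1)$. She makes a decision $F\in\mathcal A$, whose accuracy is $u(F,Z)\in[0,1]$ in state $Z$.

The *case file* $Y$ contains her documented signals and all of the AI's internal signals. Feedback $O$, which may be uninformative, arrives after the decision. The *evidence* is $X=(Y,O)$. The joint distribution of $(\theta,X,Z)$ is arbitrary, subject to one restriction.

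**Assumption 1.** *For every $x$ in the support of $X$, $\rho(x):=\Pr(H\mid X=x)\in(0,1)$.*

An evaluator necessarily observes $F$ and a given function $M$ of $X$, which represents disclosure requirements. A realization $c$ of $(M,F)$ is a *cell*.

### 2.2. Decision Process

A *protocol* is a finite procedure run by a committed system that observes $Y$ but not $\theta$. The system exchanges messages with the DM and may randomize. Showing her any part of the case counts as a message. She has perfect recall and chooses $F$ freely. The system then observes $O$ and publishes a record $W$. Her payoff is

$$
R+\beta\,u(F,Z),\qquad R=\Pr(H\mid M,F,W),\qquad \beta\ge0 .
$$

Smaller $\beta$ means stronger career concerns, and $\beta=0$ is the pure-reputation case. The solution concept is Perfect Bayesian Equilibrium. The impossibility results hold for all off-path beliefs. The constructions attribute off-path conduct to the low type, as do Li et al. (2024).

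A protocol is *public* if $W$ includes the entire exchange of messages. A protocol is *graded* if it runs as follows:

1. Before seeing the case, the DM confidentially reports her skill.
2. She sees all of $Y$ and a suggested decision.
3. She chooses $F$.
4. The system publishes a possibly random grade $W$.

In a graded protocol, the AI is fully interpretable to the DM when she decides.

### 2.3. Preliminaries

A *decision rule* $f$ gives the probability $f_\theta(a\mid y)$ that type $\theta$ chooses $a$ when $Y=y$. Write $f_\theta(c\mid x)$ for the implied probability of cell $c$. The rule is:

- *blind* if $f_H=f_L$;
- *efficient* if it maximizes expected accuracy given $(\theta,Y)$;
- *implementable* if it is an equilibrium outcome of some protocol at $\beta=0$.

A *grading* of $f$ assigns a lottery over grades to each report, realization of the evidence, and decision. Under truthful reporting, Bayes' rule determines the reputations. Let $r_\theta(x)$ be the expected reputation after report $\theta$ when $X=x$. Below, $\rho$ and $r_\theta$ abbreviate $\rho(X)$ and $r_\theta(X)$.

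**Lemma 1 (Reduction to Grades).**

*(i) If $f$ is an equilibrium outcome of any protocol at weight $\beta$, it has a grading with $\mathbb E r_H\le\tau+(1-\tau)\beta$ and $\mathbb E r_L\le\tau+\tau\beta$.*

*(ii) If $f$ has a grading with $\mathbb E r_H\le\tau$ and $\mathbb E r_L\le\tau$, a graded protocol implements it. If $f$ is also efficient, that protocol sustains it for every $\beta\ge0$.*

The conditions in part (ii) say that someone ignorant of her own skill could not beat the prior with either report.

## 3. AI Protocols

### 3.1. Public Explanations

**Proposition 1 (Public Protocols Are Blind).** *If $\beta=0$, every equilibrium of every public protocol induces a blind rule.*

The argument is in the spirit of the constant-payoff property of Lipnowski and Ravid (2020). Each type is indifferent among the moves she uses. Together with Bayes' rule, this forces all moves to carry the same belief about her skill.

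Let $V^b$ be the highest expected accuracy of a blind rule, and let $V^*$ be that of an efficient rule. Under pure reputation concerns, $V^b$ bounds every public explanation policy, including adaptive and interactive ones.

### 3.2. Confidential Explanations

Fix a rule $f$. The probabilities of high and low types in cell $c$ are

$$
h_c=\mathbb E[\rho f_H(c\mid X)],\qquad \ell_c=\mathbb E[(1-\rho)f_L(c\mid X)].
$$

Let $P(c)=h_c+\ell_c$, and discard cells with $P(c)=0$. Without a grade, cell $c$ carries reputation $\bar\rho_c=h_c/P(c)$.

**Definition 1 (Regular Rule).** The rule $f$ is *regular* if, without grades, the high type would gain no reputation by using the low type's rule:

$$
\sum_c\mathbb E[\rho f_L(c\mid X)]\,\bar\rho_c\le\sum_c h_c\,\bar\rho_c .
$$

Regularity leaves the low type's temptation to imitate unrestricted. It holds, for example, when the low type's rule generates the same distribution of cells whichever type uses it. An imitating high type then receives the low type's average reputation.

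The central quantity is

$$
\Phi(f)=\sum_c\ \min_{t\ge0}\Big\{\mathbb E\big[f_H(c\mid X)\,(1-t\sqrt\rho)_+^2\big]+t^2\ell_c\Big\},
\tag{1}
$$

where $z_+=\max\{z,0\}$. Let $t_c$ attain the minimum for cell $c$. The *square-root grading* gives a high report in that cell the grade

$$
R_c(x)=\min\{1,\ t_c\sqrt{\rho(x)}\}.
$$

A low report receives a random grade from the same list, with probabilities that make each grade equal to the evaluator's posterior. In a cell with no high types, it receives grade zero.

**Lemma 2 (The Least Tempting Grading).** *Among all gradings of $f$, the minimum of $\mathbb E r_H$ is $1-\Phi(f)$. The square-root grading attains it. If $f$ is regular, this grading also satisfies $\mathbb E r_L\le\tau$.*

The square root comes from rationing low types. Holding one high type at reputation $r$ requires pooling her with $(1-r)/r$ low types, so lowering her reputation uses them at the marginal rate $1/r^2$. The deterrent value of doing so is proportional to $1/\rho(x)$, because impostors are concentrated where the evidence is unfavorable. Equating value per unit of cost within a cell gives $r\propto\sqrt{\rho(x)}$.

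**Theorem 1 (Square-Root Law).** *Under Assumption 1, the following hold for every decision rule $f$.*

*(i) **Necessity.** If $f$ is an equilibrium outcome of any protocol at weight $\beta$, then $\Phi(f)\ge(1-\tau)(1-\beta)$.*

*(ii) **Characterization.** If $f$ is regular, it is implementable if and only if*

$$
\Phi(f)\ge1-\tau .
\tag{2}
$$

*(iii) **First best.** If $f$ is regular and efficient, it can be sustained at every $\beta>0$ if and only if (2) holds. In that case, a single graded protocol with square-root grades sustains it for all $\beta\ge0$.*

For regular rules, a search over all protocols thus reduces to one scalar minimization per cell. To interpret the result, define

$$
B_c=\mathbb E[\sqrt\rho\,f_H(c\mid X)],\qquad Q(c)=B_c/\mathbb E\sqrt\rho .
$$

Here $Q$ is the distribution of cells under the high type's rule when the evidence is reweighted by $\sqrt\rho$.

**Corollary 1 (Leakage Cannot Exceed Evidence).** *Every implementable rule satisfies*

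$$
\chi^2(Q\Vert P):=\sum_c\frac{(Q(c)-P(c))^2}{P(c)}\ \le\ \frac{\operatorname{Var}\sqrt\rho}{(\mathbb E\sqrt\rho)^2}.
\tag{3}
$$

*If $B_c\sqrt{\rho(x)}\le P(c)$ whenever $f_H(c\mid x)>0$, then (3) is equivalent to (2).*

The left side measures how conspicuous the high type's decisions are. The right side measures how much the evidence says about skill, and it does not depend on the rule. If the evidence says nothing, the two types must generate identical distributions of cells. Informative evidence gives the organization a budget for letting their decisions differ.

**Remark 1.** Off-path beliefs often play little role. Suppose $f$ is regular, (2) is strict, and $\ell_c>0$ in every cell used. Give a small fraction $\eta$ of low reports grade zero, and construct the other grades with $(1-\eta)\ell_c$ in place of $\ell_c$. Condition (2) survives by continuity, and the rest of the proof of Lemma 2 is unchanged. A deviation into any cell in use can then receive grade zero, whose meaning is fixed by Bayes' rule.

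### 3.3. The Value of Opacity

When the first best is out of reach, one might expect opacity to become useful again. Under strong career concerns, it can add very little. Let $\underline r$ be the smallest value of $\Pr(H\mid M)$.

**Proposition 2 (Interpretability Is Nearly Free).** *Suppose $\beta\le\underline r/|\mathcal A|$. If an equilibrium of any protocol has expected accuracy $V$, some graded protocol has an equilibrium with expected accuracy at least $V-\beta|\mathcal A|/\underline r$. At $\beta=0$, nothing is lost.*

Grades can also recover an explicit share of the gap $V^*-V^b$. Fix an optimal blind rule, and let $\sigma^2=\mathbb E\operatorname{Var}(\sqrt\rho\mid M,F)$ under that rule. Fix a deterministic efficient rule, and let $d$ be the probability that $\theta=L$ and its two types would decide differently at $Y$.

**Proposition 3 (Grading Improves Accuracy).** *If $\beta=0$ and $\sigma^2>0$, some graded protocol has an equilibrium with expected accuracy*

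$$
V^b+\frac{\sigma^2}{\sigma^2+d}\,(V^*-V^b).
$$

Propositions 2 and 3 let the organization select the equilibrium, so a high type may knowingly follow an inferior suggestion. Theorem 1(iii) does not need this. There both types act efficiently, which meets the requirement in Li et al. (2024) that the high type do so.

## 4. Attention and Comprehension

### 4.1. Setup

Consider the model of Li et al. (2024), with $u(F,Z)=\mathbb 1\{F=Z\}$. A case has two binary features. One of the two dimensions, chosen uniformly, is critical. Its feature equals $Z$ and is positive with probability $\gamma$. The other feature is independent noise and is positive with probability $\lambda$.

The DM and the AI detect each positive feature with probabilities $\pi^{\mathsf{DM}}$ and $\pi^{\mathsf{AI}}$, and neither sees false positives. Each also receives a comprehension signal naming the critical dimension. It is correct with probability $1$ for the high type, $p$ for the low type, and $p^{\mathsf{AI}}$ for the AI. Signals are independent given the fundamentals and skill. The AI recommends $1$ when it detects a positive feature in the dimension it names.

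The case file contains all these signals, and there is no feedback. Unless stated otherwise, $M$ is the DM's own signal profile $S$. The evaluator therefore sees both her initial assessment and her final decision. Write

$$
g=\frac{1-\gamma}{\gamma},\qquad g'=\frac{1-\lambda}{\lambda},\qquad \kappa=(1-\pi^{\mathsf{DM}})(1-\pi^{\mathsf{AI}}),
$$

$$
o=\frac p{1-p},\qquad o_A=\frac{p^{\mathsf{AI}}}{1-p^{\mathsf{AI}}},\qquad o^*=\frac{g-\kappa}{g'+\kappa}.
$$

**Assumption 2.** *The parameters satisfy $0<\lambda\le\gamma<\frac12$, $\pi^{\mathsf{DM}}\in(0,1)$, $\pi^{\mathsf{AI}}\in(0,1]$, and $\frac12<p<p^{\mathsf{AI}}<1$. In addition, $o\,o^*>1$ and $o>o_Ao^*$.*

These conditions follow from Assumptions 1–5 of Li et al. (2024) when $\pi^{\mathsf{AI}}>0$ and $p^{\mathsf{AI}}<1$. They also imply Assumption 1 above.

### 4.2. Analysis and Results

Call a dimension *flagged* if either party detects a positive feature there. Say that there is a *match* if the two comprehension signals agree.

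**Lemma 3 (Efficient Deference Is Regular).** *Under Assumption 2, the efficient rule is unique. The high type chooses $1$ exactly when her dimension is flagged. The low type chooses $1$ exactly when her dimension or the AI's is flagged. This rule is regular. Without grades, the low type would strictly gain reputation by imitating the high type.*

Keeping the explanation private is therefore not enough when career concerns are strong. The next theorem shows what grades add. For its last part, define

$$
m=1-p^{\mathsf{AI}},\qquad m_L=pm+(1-p)(1-m),\qquad \bar m=\tau m+(1-\tau)m_L .
$$

These are the mismatch probabilities of the high type, the low type, and the population. Also let

$$
\omega=\gamma\pi^{\mathsf{DM}},\quad e=\frac{\gamma(1-\pi^{\mathsf{DM}})\pi^{\mathsf{AI}}}{1-\omega},\quad \delta=(1-\tau)(1-e)m_L,\quad J(z)=\frac{z^2}{(e+z)(1-e-z)} .
$$

**Theorem 2 (Interpretability without the Paradox).** *Suppose Assumption 2 holds.*

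*(i) **Strict improvement.** At $\beta=0$, some graded protocol has an equilibrium that is strictly more accurate than every equilibrium of every public protocol. This remains true if the AI's recommendation must also be published.*

*(ii) **First best.** Fix $\gamma,\lambda,\pi^{\mathsf{DM}},\pi^{\mathsf{AI}}$, and $\tau$. There is $\bar p<1$ such that, for $p^{\mathsf{AI}}>\bar p$ and every $p$ allowed by Assumption 2, square-root grading sustains the efficient rule for all $\beta\ge0$.*

*(iii) **Exact boundary.** If $\gamma=\lambda$, the efficient rule can be sustained for all $\beta\ge0$ if and only if*

$$
\omega(1-\omega)J(\delta)+(1-\omega)^2J(e\delta)\ \le\ \Big(\sqrt{m\bar m}+\sqrt{(1-m)(1-\bar m)}\Big)^{-2}-1 .
\tag{4}
$$

Comprehension differences play two roles here. They make the types act differently, and they provide evidence about skill. When they are rare, the second role dominates. A deferral is hidden among the many reversals caused by overlooked features, so leakage is of order $m^2$. A mismatch remains informative each time it occurs, so the evidence budget is of order $m$.

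For example, take $\gamma=\lambda=0.4$, $\pi^{\mathsf{DM}}=0.5$, $\pi^{\mathsf{AI}}=0.8$, $p=0.945$, $p^{\mathsf{AI}}=0.95$, and $\tau=0.5$. The two sides of (4) are about $0.0016$ and $0.0026$, so the first best is attainable.

### 4.3. Extensions

**Later self-assessment.** Suppose the DM necessarily sees her own signals $S$ before any protocol begins, and $S$ is part of $M$. Each realization of $S$ then starts a separate game. Theorem 1 applies to each one, with all probabilities conditioned on $S$.

**Many types and undocumented signals.** Return to the general model, and let $\theta$ range over any finite set $\Theta$. A type may now include signals that only the DM observes. Type $\theta$ has skill $v(\theta)\in[0,1]$, with $\min_\theta v(\theta)=0$, and reputation is $\mathbb E[v(\theta)\mid M,F,W]$. Assume that every pair $i=(\theta,x)\in\Theta\times\mathcal X$ has positive probability, where $\mathcal X$ is the support of $X$. Write $v_i=v(\theta)$ and $f(c\mid i)=f_\theta(c\mid x)$.

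**Theorem 3 (General Characterization).** *In this setting, $f$ is implementable if and only if there are numbers $z^c_{ij}\ge0$ and $k^c_{ij}=k^c_{ji}\ge0$, for $i\ne j$, such that*

$$
\sum_j z^c_{ij}\le\Pr(i)f(c\mid i),\qquad k^c_{ij}\le\frac{z^c_{ij}z^c_{ji}}{z^c_{ij}+z^c_{ji}}
\tag{5}
$$

*(with $0/0=0$), and the reputations*

$$
r(i)=v_i+\frac1{\Pr(i)}\sum_{c,j}k^c_{ij}(v_j-v_i)
\tag{6}
$$

*satisfy*

$$
\sum_x\Pr(x\mid\theta)\,[r(\theta,x)-r(\theta',x)]\ge0\quad\text{for all }\theta,\theta' .
\tag{7}
$$

*A graded protocol implements every such rule, and sustains it for all $\beta\ge0$ if it is efficient. The highest equilibrium accuracy over all protocols at $\beta=0$ is the value of a second-order cone program with $O(|\mathcal A||\Theta|^2|\mathcal X|^2)$ variables.*

Theorem 3 requires no regularity, so it also covers the two-type rules left out of Theorem 1(ii).

## 5. Conclusion

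The paradox of interpretable AI arises when one explanation serves both the DM and her evaluator. An organization that can separate these audiences and select the equilibrium loses nothing, under pure reputation concerns, by explaining everything to the DM after a confidential self-assessment. What limits the organization is how much her decisions reveal about her skill relative to how much the evidence reveals. For two types and regular rules, the square-root law states this limit exactly.

The results rely on commitment and on linear reputation payoffs. They establish that the desired equilibrium exists, and leave open when grades can also make it unique.

## Appendix. Proofs

### Proof of Lemma 1

For any grading, the mean posterior equals the prior: $\tau=\mathbb E[\rho r_H+(1-\rho)r_L]$. Hence

$$
\mathbb E r_H-\tau=\mathbb E[(1-\rho)(r_H-r_L)],\qquad \mathbb E r_L-\tau=\mathbb E[\rho(r_L-r_H)].
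\tag{8}
$$

The first expression is $1-\tau$ times the low type's reputational gain from imitating the high type. The second is $\tau$ times the high type's gain from imitating the low type.

(i) Fix an equilibrium. The system does not observe $\theta$, so a given strategy generates the same distribution of $(F,W)$ conditional on $X$ whichever type plays it. The distribution of $F$ depends on $X$ only through $Y$. The two equilibrium strategies therefore define $f$ and a grading of it.

By Assumption 1, a type who copies the other's strategy generates only on-path records. Copying costs at most $\beta$ in accuracy payoff, so neither reputational gain exceeds $\beta$. Now apply (8).

(ii) Draw the suggestion from $f$ according to the report. If the DM follows it, apply the grading. Otherwise publish a special grade, to which the evaluator assigns reputation zero.

Departing from a suggestion never raises reputation. By (8), neither does misreporting and then following suggestions. Thus no strategy yields more reputation than truthfulness and obedience. If $f$ is efficient, no strategy yields more accuracy either, since the suggestion contains no information about $Z$ beyond $(\theta,Y)$. Complete the equilibrium with any optimal continuation after a false report. ∎

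### Proof of Proposition 1

Proceed by induction along the protocol. Consider an on-path history $\mathcal H$ at which the DM moves, and suppose both types have used the same mixtures at all preceding histories. By Assumption 1, both reach $\mathcal H$ with positive probability.

Let $U_\theta$ be type $\theta$'s expected reputation at $\mathcal H$. Every move she uses yields $U_\theta$. Moreover, $U_L>0$: by copying the high type from $\mathcal H$ onward, the low type generates only records that the high type also generates with positive probability.

For an on-path move $j$, let $\tau_j=\Pr(H\mid\mathcal H,j)$. The evaluator observes $(\mathcal H,j)$, so iterated expectations give

$$
\tau_j=\tau_jU_H+(1-\tau_j)U_L .
$$

Since $1-U_H+U_L>0$, it follows that $\tau_j=U_L/(1-U_H+U_L)$ for every on-path $j$. This common value must equal $\Pr(H\mid\mathcal H)\in(0,1)$. By Bayes' rule, both types use the same mixture at $\mathcal H$. The argument covers the final decision as well, so $f_H=f_L$. ∎

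### Proof of Lemma 2

Let $\psi_c(t)$ denote the expression in braces in (1).

*Lower bound.* For $r\in(0,1]$ and $b\ge0$,

$$
1-r\le(1-b)_+^2+b^2\,\frac{1-r}{r}.
\tag{9}
$$

This is immediate if $b\ge1$. If $b<1$, the right side minus the left equals $(r-b)^2/r$.

Take any grading. A high type has $R>0$ almost surely. Conditioning on the published record gives

$$
\mathbb E\Big[\mathbb 1\{H,c\}\frac{1-R}{R}\Big]=\mathbb E\big[\mathbb 1\{c,\,R>0\}(1-R)\big]\le\ell_c .
$$

Apply (9) with $r=R$ and $b=t_c\sqrt\rho$, multiply by $\mathbb 1\{H,c\}/\rho$, and take expectations. Summing over cells yields

$$
1-\mathbb E r_H=\sum_c\mathbb E\Big[\mathbb 1\{H,c\}\frac{1-R}{\rho}\Big]\le\sum_c\psi_c(t_c)=\Phi(f).
$$

*Attainment.* If $h_c=0$, take $t_c=0$ and assign grade zero. If $\ell_c=0$, take $t_c$ large enough that $R_c\equiv1$. In both cases the cell contributes zero to $1-\mathbb E r_H$ and to $\Phi(f)$.

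Otherwise $\psi_c$ is convex, differentiable, and coercive, with $\psi_c'(0)<0$. Its minimizer is positive and satisfies

$$
\mathbb E\big[f_H(c\mid X)\sqrt\rho\,(1-t_c\sqrt\rho)_+\big]=t_c\ell_c .
\tag{10}
$$

Since $\rho(1-R_c)/R_c=\sqrt\rho\,(1-t_c\sqrt\rho)_+/t_c$, equation (10) says that

$$
q_c(x')=\frac{\Pr(X=x')\,\rho(x')f_H(c\mid x')}{\ell_c}\cdot\frac{1-R_c(x')}{R_c(x')}
$$

is a probability distribution. Give a low report in cell $c$ the grade $R_c(X')$, where $X'$ is drawn from $q_c$ independently of the actual evidence. At grade $r$, the ratio of low to high types is then $(1-r)/r$, so the posterior is $r$. By (10),

$$
\psi_c(t_c)=\mathbb E\big[f_H(c\mid X)\{(1-t_c\sqrt\rho)_+^2+t_c\sqrt\rho\,(1-t_c\sqrt\rho)_+\}\big]=\mathbb E[f_H(c\mid X)(1-R_c(X))].
$$

Summing over cells gives $\Phi(f)=1-\mathbb E r_H$.

*The high type's incentive.* By Jensen's inequality, whenever the conditioning events have positive probability,

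$$
\mathbb E[R\mid c,L]=\frac{\mathbb E[R(1-R)\mid c]}{1-\bar\rho_c}\le\bar\rho_c,\qquad \mathbb E[R\mid c,H]=\frac{\mathbb E[R^2\mid c]}{\bar\rho_c}\ge\bar\rho_c .
$$

Within a cell, the grade of a low report does not depend on the evidence. A high type who reports low and lands in $c$ thus expects $\mathbb E[R\mid c,L]$. For a regular rule,

$$
\mathbb E[\rho r_L]\le\sum_c\mathbb E[\rho f_L(c\mid X)]\bar\rho_c\le\sum_ch_c\bar\rho_c\le\mathbb E[\rho r_H].
$$

By (8), $\mathbb E r_L\le\tau$. ∎

### Proof of Theorem 1

Lemmas 1(i) and 2 give $1-\Phi(f)\le\tau+(1-\tau)\beta$, which is part (i). Setting $\beta=0$ gives necessity in part (ii), and letting $\beta\downarrow0$ gives necessity in part (iii).

If $f$ is regular and (2) holds, Lemma 2 shows that the square-root grading has $\mathbb E r_H\le\tau$ and $\mathbb E r_L\le\tau$. Lemma 1(ii) then gives sufficiency in both parts. ∎

### Proof of Corollary 1

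Removing the positive part from $\psi_c$ gives the upper bound

$$
\tilde\psi_c(t)=\mathbb E f_H(c\mid X)-2tB_c+t^2P(c),
$$

which is minimized at $t=B_c/P(c)$. Hence

$$
\Phi(f)\le1-\sum_c\frac{B_c^2}{P(c)}=1-(\mathbb E\sqrt\rho)^2\big(1+\chi^2(Q\Vert P)\big).
\tag{11}
$$

Because $\mathbb E\rho=\tau$, the right side is at least $1-\tau$ exactly when (3) holds. Theorem 1(i) now gives the first claim.

Under the additional condition, $\psi_c$ and $\tilde\psi_c$ have the same value and derivative at $B_c/P(c)$. By convexity, that point minimizes both, so (11) is an equality. ∎

### Proof of Proposition 2

The case $\beta=0$ follows from Lemma 1. For $\beta>0$, take the rule and grading induced by the given equilibrium. Neither type gains in total payoff by imitating the other.

Let $\epsilon=\beta|\mathcal A|/\underline r$. With probability $1-\epsilon$, use this rule and grading. With probability $\epsilon$, suggest a uniformly random decision and publish only a label identifying this event. The label yields reputation $\Pr(H\mid M)\ge\underline r$. The DM is not told which event occurred, and departures from the suggestion receive reputation zero.

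After any report, case file, and suggestion, she assigns probability at least $\epsilon/|\mathcal A|$ to the random event. Obedience therefore yields expected reputation at least $\epsilon\underline r/|\mathcal A|=\beta$, which covers any accuracy gain from departing. So she obeys after either report.

Her payoff in the random event does not depend on her report, so truthfulness remains optimal. Expected accuracy is at least $(1-\epsilon)V\ge V-\epsilon$. ∎

### Proof of Proposition 3

The blind rule is regular and has $B_c/P(c)=\mathbb E[\sqrt\rho\mid c]\le1$. Thus (11) is an equality and gives $\Phi=1-\tau+\sigma^2$. By Lemma 2, its square-root grading has $\mathbb E r_H=\tau-\sigma^2$ and $\mathbb E r_L\le\tau$.

Grade the efficient rule by publishing $X$. Then $r_H-r_L$ equals one where the types decide differently and zero elsewhere. By (8), $\mathbb E r_H=\tau+d$ and $\mathbb E r_L\le\tau$.

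Use the second scheme with probability $\sigma^2/(\sigma^2+d)$ and the first otherwise, and let the grade identify the scheme. The draw is independent of everything else, so posteriors within each scheme are unchanged. The mixture satisfies Lemma 1(ii) and has the stated accuracy. ∎

### Proof of Lemma 3

*The efficient rule.* If the high type's dimension is flagged, then $Z=1$. Otherwise her odds of $Z=1$ are $\kappa/g<1$.

For the low type, two flags imply $Z=1$, and no flags give odds $\kappa/g$. Suppose exactly one dimension is flagged. Let $\hat o$ be the odds that it is critical, based on the comprehension signals alone. The odds of $Z=1$ are

$$
\frac{\hat o\,\gamma(1-\lambda+\lambda\kappa)+\lambda\gamma\kappa}{\lambda(1-\gamma)}=\frac{\hat o(g'+\kappa)+\kappa}{g},
$$

which exceed one exactly when $\hat o>o^*$. The value of $\hat o$ is $oo_A$, $o_A/o$, $o/o_A$, or $1/(oo_A)$, according as the dimension is named by both parties, only the AI, only the DM, or neither. Since $o^*\le1$, Assumption 2 makes the first three values strictly larger than $o^*$ and the last strictly smaller.

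*Regularity.* The types disagree only when the high type chooses $0$ and the low type chooses $1$. This requires a profile $s$ at which the DM detects nothing in her own dimension. At such a profile, the high type chooses $1$ with probability $e\in(0,\frac12)$. There are two cases for the low type.

Suppose first that she detects a positive feature in the other dimension. She chooses $0$ only if her own dimension stays unflagged and there is a match. This has probability at most $1-e$ if her comprehension is correct, and at most $m<\frac12<1-e$ if it is not. Hence she chooses $1$ with probability at least $e$.

Suppose next that she detects nothing. Her comprehension is then correct with probability $p$. Define $e'$ like $e$, with $\lambda$ in place of $\gamma$ throughout, and note that

$$
\frac{e(1-e')}{e'(1-e)}=\frac{g'+\kappa}{g+\kappa}=:\varphi\le\frac1{o^*}<o .
$$

Her probability of choosing $1$ is

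$$
p\,[e+(1-e)me']+(1-p)[e'+(1-e')(1-m)e].
$$

This exceeds $e$ by

$$
e'(1-e)\big[(1-p)+m\{p-(1-p)\varphi\}\big]>0 .
$$

Thus $\bar\rho_{(s,0)}\ge\bar\rho_{(s,1)}$ wherever disagreement is possible. The inequality is strict when she detects nothing, and disagreement has positive probability there. Without grades, the high type loses reputation by imitation and the low type strictly gains. ∎

### Proof of Theorem 2

Let $\Lambda(x)$ be the odds that the dimension named by the DM is not critical, computed from all signals other than her comprehension signal. Then

$$
\frac{\Pr(x\mid L)}{\Pr(x\mid H)}=p+(1-p)\Lambda(x).
\tag{12}
$$

The AI's comprehension signal contributes a factor $1/o_A$ to $\Lambda$ after a match and $o_A$ after a mismatch. The flags contribute $\varphi$ if only the other dimension is flagged, $1/\varphi$ if only hers is, and $1$ otherwise.

(i) By Lemma 3, the unique efficient rule is not blind, so $V^*>V^b$. When nothing is flagged, both types strictly prefer $0$, so an optimal blind rule chooses $0$. The AI also recommends $0$.

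Two such case files that differ only in the AI's comprehension signal therefore lie in the same cell, even if the recommendation is published. By (12), they have different values of $\rho$. Hence $\sigma^2>0$, and Propositions 1 and 3 give the claim.

(ii) Let $m\downarrow0$. The bounds below are uniform over admissible $p$. Since $o>o_Ao^*$, we have $1-p=O(m)$. A mismatch therefore has probability at least $m$ and at most $O(m)$.

After a match, (12) equals $1+O(m)$, so $\rho=\tau+O(m)$. After a mismatch, $o<o_A$ implies that (12) is at least

$$
p+(1-p)o_A/\varphi\ge p(1+1/\varphi).
$$

For small $m$, $\rho$ is then below $\tau$ by a fixed margin. Consequently, $\operatorname{Var}\sqrt\rho\ge bm$ for some $b>0$ and all small $m$.

Let $P_H$ be the high type's distribution of cells. It does not depend on $m$ or $p$, and it is positive on every cell that either type uses. After a match, the types decide alike and $\rho=\tau+O(m)$. Hence

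$$
P(c)=P_H(c)+O(m),\qquad B_c=\sqrt\tau\,P_H(c)+O(m).
$$

It follows that $\chi^2(Q\Vert P)=O(m^2)$ and $B_c/P(c)\to\sqrt\tau<1$. For small $m$, both (3) and the additional condition of Corollary 1 hold. Lemma 3 and Theorem 1(iii) complete the argument.

(iii) If $\gamma=\lambda$, the two features are independent and identically distributed, regardless of which is critical. The pair consisting of skill and the match indicator is independent of $S$ and the AI's detections. Thus $\rho$ depends only on the match indicator, $Q=P_H$, and

$$
\mathbb E\sqrt\rho=\sqrt\tau\,\Big(\sqrt{m\bar m}+\sqrt{(1-m)(1-\bar m)}\Big).
$$

The right side of (3) is therefore the right side of (4).

The distributions $P$ and $Q$ give $S$ the same marginal. Conditional on $S$, there are three cases:

- The DM detects a positive feature in her own dimension. Both distributions put probability one on $F=1$.
- She detects one only in the other dimension, which has probability $\omega(1-\omega)$. Then $F=1$ has probability $e$ under $Q$ and $e+\delta$ under $P$.
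- She detects nothing, which has probability $(1-\omega)^2$. The corresponding probabilities are $e$ and $e+e\delta$.

Summing shows that $\chi^2(Q\Vert P)$ is the left side of (4). Finally, $m_L\le\frac12$ gives

$$
\frac{B_c}{P(c)}=\frac{Q(c)}{P(c)}\,\mathbb E\sqrt\rho\le\frac{\sqrt\tau}{1-(1-\tau)m_L}\le\frac{2\sqrt\tau}{1+\tau}\le1 .
$$

By Corollary 1, (4) is equivalent to (2). Apply Lemma 3 and Theorem 1(iii). ∎

### Proof of Theorem 3

The imitation and punishment arguments in the proof of Lemma 1 apply to any number of types. They show that $f$ is implementable exactly when some grading has expected reputations satisfying (7). They also show that a graded protocol then implements it, for all $\beta$ if it is efficient. It remains to prove that (5) and (6) describe exactly the expected reputations that gradings can deliver.

*Necessity.* Fix a grading and a record $(c,w)$ with reputation $R$. Let $n_i$ be the joint probability of $i$ and this record. Bayes' rule gives

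$$
N:=\sum_in_i(v_i-R)_+=\sum_jn_j(R-v_j)_+ .
$$

If $N>0$, then for $v_i>R>v_j$ set

$$
z_{ij}=\frac{n_in_j(R-v_j)}N,\qquad z_{ji}=\frac{n_in_j(v_i-R)}N,\qquad k_{ij}=k_{ji}=\frac{z_{ij}z_{ji}}{z_{ij}+z_{ji}} .
$$

Set all other entries to zero, and all entries to zero if $N=0$. Then $\sum_jz_{ij}=n_i$ whenever $v_i\ne R$, and $k_{ij}(v_j-v_i)=z_{ij}(R-v_i)$. Therefore

$$
n_i(R-v_i)=\sum_jk_{ij}(v_j-v_i)\quad\text{for every }i .
$$

Sum $z$ and $k$ over the grades in each cell. The function $zz'/(z+z')$ is concave and homogeneous of degree one, hence superadditive, so the sums satisfy (5). Summing the last display over all records gives (6).

*Sufficiency.* Given a solution of (5), scale down each pair $(z^c_{ij},z^c_{ji})$ until its second constraint is an equality. Create one grade for each unordered pair in each cell, and assign it mass $z^c_{ij}$ of $i$ and mass $z^c_{ji}$ of $j$. Reveal $i$ on all remaining mass.

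The grade for a pair carries the weighted average of $v_i$ and $v_j$. It therefore adds $k^c_{ij}(v_j-v_i)$ to $\Pr(i)(r(i)-v_i)$, which yields (6).

*The program.* The second constraint in (5) is equivalent to the rotated second-order cone constraint

$$
k\le\min\{z,z'\},\qquad k^2\le(z-k)(z'-k).
$$

All other constraints, and expected accuracy, are linear in $(f,z,k)$. For each decision, each $i$ belongs to one cell, which gives the stated number of variables. ∎
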